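\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ot}{\otimes}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{A Short Proof of the Relative Entropy Formulas for\\
Quantum Channel Capacities Per Unit Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding, Pavlichin, and Wilde expressed the capacities per unit cost of a finite-dimensional quantum channel with a zero-cost state as optimized relative entropies. We give a short proof of their formulas from the operational definitions. It covers classical communication over channels with additive Holevo information at all cost constraints, entanglement-assisted communication over all channels, and private and quantum communication over degradable channels whenever the formula is defined, that is, free of $\infty-\infty$. All four direct parts follow from one lemma, proved by deleting entries of a matrix and applying the law of large numbers. No coding theorem and no theorem on hypothesis testing is assumed. For private and quantum communication, a three-term norm estimate for an explicit code replaces convex splitting, smooth entropies, and Uhlmann's theorem.
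\end{abstract}

\begin{IEEEkeywords}
capacity per unit cost, pulse-position modulation, quantum relative entropy, quantum communication
\end{IEEEkeywords}

\section{Introduction}

A transmitter with plenty of time and little energy should be judged by the information it delivers for each unit of energy. The best such ratio, for energy or any other additive cost, is the \emph{capacity per unit cost}. Verd\'u~\cite{verdu} showed that it takes a simple form when remaining silent is free. The sender can then put the message in the position of a single pulse, and the rate is set by how well a pulse can be told from silence.

Ding, Pavlichin, and Wilde~\cite{dpw} extended this theory to a finite-dimensional quantum channel $\cN$ with a cost observable $G\ge0$. Their central result says that, if a pure state $\psi^0$ has zero cost and the Holevo information of $\cN$ is additive at all cost constraints, then the classical capacity per unit cost is
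\begin{equation}\label{eq:intro}
 \sup_{\psi}\frac{D(\cN(\psi)\Vert\cN(\psi^0))}{\bra\psi G\ket\psi}.
\end{equation}
They gave a similar formula for entanglement-assisted communication, with no additivity assumption. For private and quantum communication over a degradable channel, the numerator becomes the receiver's relative entropy minus the environment's.

In this paper we derive all four formulas from a single truncation lemma (Lemma~\ref{lem:trunc}). The lemma produces an operator $F$ on the receiver's system that turns a given vector $\xi$ into the pulse, approximately, while $F^\dagger$ nearly annihilates silence. We use it in two ways.
\begin{itemize}
\item If $\xi$ is the pulse itself, measuring $FF^\dagger$ locates the pulse. This gives the classical and entanglement-assisted formulas (Sections~\ref{sec:classical} and~\ref{sec:ea}).
\item If $\xi$ is silence, $F^\dagger$ removes a pulse that has been spread coherently over many positions. Doing so leaves the environment with no record of the message. This gives the private and quantum formulas together (Sections~\ref{sec:private} and~\ref{sec:quantum}).
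\end{itemize}
The proof of \eqref{eq:intro} is complete at the end of Section~\ref{sec:classical}. For the private and quantum formulas we assume that the difference of relative entropies is never $\infty-\infty$. This is left implicit in~\cite{dpw}, and an example in Section~\ref{sec:discussion} shows that it is needed. As a supplement, Section~\ref{sec:general} derives the classical formula of~\cite{dpw} for additive channels that need not have a zero-cost state.

\textit{Related Work}: Formula \eqref{eq:intro} was proved for classical--quantum channels by Csisz\'ar, Hiai, and Petz~\cite{chp} (binary inputs) and by Jarzyna~\cite{jarzyna}. Two routes to achievability appear in~\cite{dpw}. The first takes a low-cost limit in the cost-constrained coding theorems~\cite{holevo,wq}, using a semicontinuity theorem~\cite{sh} in the private case. The second combines pulse-position modulation (PPM) with the quantum Stein lemma~\cite{hp}. For privacy it adds the convex-split lemma, as in~\cite{ajw}, and the equipartition property of the smooth max-relative entropy. For quantum messages it sketches a coherent version of that protocol, following Devetak~\cite{devetak}. In both routes the converses rest on the cost-constrained theorems.

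Our classical and entanglement-assisted encodings are those of~\cite{verdu,chp,dpw}. There the saving is that one truncation and Markov's inequality do the work of the imported theorems; in effect they reprove the direct part of Stein's lemma. The larger saving is in the private and quantum cases. We keep the quantum codewords of~\cite{dpw}, which are related to the $W$-state codes of~\cite{faist}, but use a different decoder and error analysis. Our converses combine the comparison with silence from~\cite{verdu,dpw} with standard entropy arguments~\cite{wilde,smith}.

The tools also have precedents. For $\xi$ equal to the pulse, our truncation is the one that Li~\cite{li} applied to the Nussbaum--Szko\l a distribution~\cite{ns}. A spectral threshold lets us skip his ordered Gram--Schmidt construction. See~\cite{bss} for another elementary proof of Stein's lemma and~\cite{gao} for a recent modular testing bound. Creating a state by acting on one side of an entangled vector is familiar from modular theory~\cite{witten}. Our quantum decoder is a polar factor, like the square-root decoders of~\cite{hjsww,bk}. Simplified analyses of such decoders for random codes are given by Cheng~\cite{cheng1,cheng2}.

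\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite-dimensional, ensembles are finite, and logarithms are to base two. A unit vector and its pure state share a letter, subscripts denote marginals, and identity factors are suppressed. We write $H$ for the von Neumann entropy. The relative entropy is $D(\rho\Vert\sigma)=\tr[\rho(\log\rho-\log\sigma)]$ if $\supp\rho\subseteq\supp\sigma$, and $+\infty$ otherwise.

Let $\cN$ be a channel from $A$ to $B$, with Stinespring isometry $U$ from $A$ to $BE$ and complementary channel $\cN^c$. The cost of a state $\rho$ on $A^n$ is $\tr[G_n\rho]$, where $G_n$ is the sum of $n$ copies of $G\ge0$, one on each input. Except in Section~\ref{sec:general}, we fix a pure state $\psi^0$ of zero cost, so that $G\ket{\psi^0}=0$, and put
\[
 \sigma_B=\cN(\psi^0),\qquad \sigma_E=\cN^c(\psi^0).
\]
We set $0/0=0$ and $a/0=\infty$ for $a>0$. Thus if a supremum $\Gamma$ of ratios $f/c$ of non-negative quantities is finite, then $f\le\Gamma c$ throughout, even where $c=0$.

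Each task below has its own notion of an $(n,M,\nu,\varepsilon)$ code, with blocklength $n$, size $M$, cost at most $\nu$, and error at most $\varepsilon$.

\begin{dfn}[\cite{verdu,dpw}]
A rate per unit cost $\boldsymbol R\ge0$ is achievable if, for all $\varepsilon\in(0,1)$, all $\delta>0$, and all sufficiently large $\nu$, some $(n,M,\nu,\varepsilon)$ code has $\log M>\nu(\boldsymbol R-\delta)$. The blocklength is unrestricted. The capacity per unit cost is the supremum of the achievable $\boldsymbol R$.
\end{dfn}

Two consequences of the definition serve for every task.
\begin{itemize}
\item[(A)] Suppose that for all $r'\in(0,d)$, all $\varepsilon$, and all large $N$ there is an $(n,\lfloor2^{Nr'}\rfloor,Nc,\varepsilon)$ code. Then the capacity per unit cost is at least $d/c$. Indeed, for any $c'>c$, taking $N=\lfloor\nu/c'\rfloor$ achieves $r'/c'$.
\item[(B)] Suppose that every code satisfies $(1-3\varepsilon)\log M\le\Gamma\nu+3$. Then the capacity per unit cost is at most $\Gamma$, as one sees by letting $\nu\to\infty$ and then $\varepsilon\to0$.
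\end{itemize}

The converses use the following textbook facts~\cite{wilde}.
\begin{itemize}
\item \emph{Data processing.} Relative entropy is non-negative, jointly convex, and non-increasing under channels. Hence the mutual information $I(R;B)$ and the coherent information $I(R\rangle B)=H(B)-H(RB)$ do not increase under channels on $B$, and $I(R\rangle B)$ is convex in the state.
\item \emph{Fano's inequality with Holevo's bound.} If a uniform message $X$ with $M$ values can be guessed from $B$ with error probability at most $\varepsilon$, then $I(X;B)\ge(1-\varepsilon)\log M-1$.
\item \emph{Continuity}~\cite[Lemma~2]{winter}. If $\frac12\norm{\rho_{RB}-\rho'_{RB}}_1\le\varepsilon\le1$, the two values of $I(R\rangle B)$ differ by at most $2\varepsilon\log\dim R+2$.
\end{itemize}
Also, for an ensemble $\{p_x,\omega_x\}$ on $B$ and any state $\sigma$,
\begin{equation}\label{eq:compare}
 I(X;B)\le\sum_xp_xD(\omega_x\Vert\sigma),
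\end{equation}
because the right side, when finite, exceeds the left by $D(\sum_xp_x\omega_x\Vert\sigma)$.

The direct parts rest on the following lemma.

\begin{lem}[Truncation]\label{lem:trunc}
Let $\phi,\xi$ be unit vectors of a bipartite system $BE$ with $\supp\phi_E\subseteq\supp\xi_E$. Let $\sigma$ be a state on $B$, and let $r<D(\phi_B\Vert\sigma)-D(\phi_E\Vert\xi_E)$ be real. For every $\eta>0$ and all large $N$, there is an operator $F$ on $B^N$ such that
\begin{equation}\label{eq:trunc}
 \norm{F\xi^{\ot N}-\phi^{\ot N}}\le\eta,\qquad
 \tr[\sigma^{\ot N}FF^\dagger]\le2^{-Nr}.
\end{equation}
\end{lem}

\begin{proof}
Take an eigenbasis of $\sigma$ and a Schmidt decomposition of $\xi$ with all $t_j>0$. The support condition lets us expand $\phi$ as well:
\[
 \sigma=\sum_is_i\ket{e_i}\!\bra{e_i},\qquad
 \xi=\sum_j\sqrt{t_j}\ket{b_j}\ket{f_j},\qquad
 \phi=\sum_{i,j}c_{ij}\ket{e_i}\ket{f_j}.
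\]
Under the probability distribution $|c_{ij}|^2$, the random variable $Z=\log(t_j/s_i)\in(-\infty,\infty]$ has mean
\begin{equation}\label{eq:mean}
 \sum_{i,j}|c_{ij}|^2\log\frac{t_j}{s_i}
 =\tr[\phi_E\log\xi_E]-\tr[\phi_B\log\sigma]
 =D(\phi_B\Vert\sigma)-D(\phi_E\Vert\xi_E),
\end{equation}
since $H(\phi_B)=H(\phi_E)$. Now let $i,j$ be strings of length $N$, extend all symbols multiplicatively, and set
\[
 F=\sum_{i,j:\ s_i\le2^{-Nr}t_j}\frac{c_{ij}}{\sqrt{t_j}}\ket{e_i}\!\bra{b_j}.
\]
Then $\tr[\sigma^{\ot N}FF^\dagger]$ is the sum of $|c_{ij}|^2s_i/t_j$ over the retained pairs, which is at most $2^{-Nr}$. The vector $F\xi^{\ot N}$ is $\phi^{\ot N}$ with the other pairs deleted, so
\[
 \norm{F\xi^{\ot N}-\phi^{\ot N}}^2=\Pr[Z_1+\dots+Z_N<Nr]
\]
for independent copies $Z_k$ of $Z$. This tends to zero by the law of large numbers. (If the mean is infinite, then some $Z_k$ is infinite with probability tending to one.)
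\end{proof}

\section{Classical Communication}\label{sec:classical}

A classical $(n,M,\nu,\varepsilon)$ code consists of $M$ states on $A^n$, each of cost at most $\nu$, and a measurement on $B^n$ that identifies them with average error probability at most $\varepsilon$. Denote the capacity per unit cost by $\boldsymbol C(\cN)$. Let $\chi(\cN^{\ot n},\nu)$ be the supremum of $I(X;B^n)$ over input ensembles of average cost at most $\nu$. The Holevo information is \emph{additive at all cost constraints} if $\chi(\cN^{\ot n},n\beta)=n\chi(\cN,\beta)$ for all $n$ and $\beta\ge0$.

\begin{thm}[{\cite[Theorem~5]{dpw}}]\label{thm:classical}
If $\psi^0$ has zero cost and the Holevo information of $\cN$ is additive at all cost constraints, then
\[
 \boldsymbol C(\cN)=\sup_{\psi\ \mathrm{pure}}\frac{D(\cN(\psi)\Vert\sigma_B)}{\bra\psi G\ket\psi}.
\]
\end{thm}

\begin{proof}[Proof of the converse]
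Call the supremum $\Gamma$; we may assume it is finite. The bound $D(\cN(\rho)\Vert\sigma_B)\le\Gamma\tr[G\rho]$ holds for pure $\rho$, and hence for all $\rho$ by convexity. By \eqref{eq:compare}, $\chi(\cN,\beta)\le\Gamma\beta$. Every code therefore satisfies
\begin{equation}\label{eq:cconv}
 (1-\varepsilon)\log M-1\le\chi(\cN^{\ot n},\nu)=n\chi(\cN,\nu/n)\le\Gamma\nu,
\end{equation}
and (B) applies.
\end{proof}

\subsection{Pulse-Position-Modulation Scheme for Classical Communication}\label{sec:ppm}

For the direct part, fix $\psi$, write $\rho=\cN(\psi)$ and $\sigma=\sigma_B$, and let $0<r'<r<D(\rho\Vert\sigma)$. Fix $\eta>0$. For large $N$, take $F$ from Lemma~\ref{lem:trunc} with $\xi=\phi$ a purification of $\rho$.

\smallskip\noindent\textit{Encoding}: Use $M=\lfloor2^{Nr'}\rfloor$ slots of $N$ channel uses each. To send $m$, put $\psi^{\ot N}$ in slot $m$ and $\psi^0$ everywhere else. The cost is $N\bra\psi G\ket\psi$.

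\smallskip\noindent\textit{Decoding}: Measure $FF^\dagger$ in every slot. If exactly one outcome exceeds $\eta^2$, declare that slot. Otherwise guess arbitrarily.

\smallskip\noindent\textit{Error Analysis}: Let $T$ be the spectral projector of $FF^\dagger$ for $(\eta^2,\infty)$. Then $T\le\eta^{-2}FF^\dagger$ and $\norm{(I-T)F}\le\eta$. The second inequality gives
\[
 \norm{(I-T)\phi^{\ot N}}\le\norm{(I-T)F\phi^{\ot N}}+\norm{\phi^{\ot N}-F\phi^{\ot N}}\le2\eta.
\]
So the probabilities of a miss and of a false alarm obey
\begin{equation}\label{eq:test}
 \tr[(I-T)\rho^{\ot N}]\le4\eta^2,\qquad
 \tr[T\sigma^{\ot N}]\le\eta^{-2}2^{-Nr}.
\end{equation}
The measurements act on different slots, so the ordinary union bound limits the error probability to $4\eta^2+\eta^{-2}2^{-N(r-r')}$. This is at most $\varepsilon$ for small $\eta$ and all large $N$. By (A), Theorem~\ref{thm:classical} is proved. \hfill$\square$

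\section{Entanglement-Assisted Communication}\label{sec:ea}

Now the parties may share any state in advance, and the sender encodes by applying a channel to her share. The codewords are states $\rho^m_{RA^n}$ of cost at most $\nu$, where $R$ is the receiver's share. Their marginal $\rho_R$ does not depend on $m$. The decoder measures $RB^n$. Denote the capacity per unit cost by $\boldsymbol C_{\mathrm{EA}}(\cN)$.

\begin{thm}[{\cite[Theorem~8]{dpw}}]\label{thm:ea}
If $\psi^0$ has zero cost, then
\[
 \boldsymbol C_{\mathrm{EA}}(\cN)=\sup_{\varphi_{A'A}}\frac{D(\varphi_{A'B}\Vert\varphi_{A'}\ot\sigma_B)}{\tr[G\varphi_A]},
\]
where $A'\cong A$, the state $\varphi_{A'A}$ is pure, and $\varphi_{A'B}=\cN(\varphi_{A'A})$.
\end{thm}

\begin{proof}[Proof of the converse]
Suppose that the supremum $\Gamma$ is finite. Any state $\tau_{R'A}$ arises from a purification $\varphi_{A'A}$ of $\tau_A$ by a channel from $A'$ to $R'$. Hence data processing gives
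\[
 D(\cN(\tau_{R'A})\Vert\tau_{R'}\ot\sigma_B)\le\Gamma\tr[G\tau_A].
\]
Let $\omega=\cN^{\ot n}(\rho^m_{RA^n})$, and apply this to the $k$th channel use with $R'=RB_1\cdots B_{k-1}$. We obtain
\[
 D(\omega\Vert\rho_R\ot\sigma_B^{\ot n})
 =\sum_{k=1}^nD(\omega_{RB_1\cdots B_k}\Vert\omega_{RB_1\cdots B_{k-1}}\ot\sigma_B)\le\Gamma\nu.
\]
The equality holds by telescoping, since the $k$th term is $H(RB_1\cdots B_{k-1})-H(RB_1\cdots B_k)-\tr[\omega_{B_k}\log\sigma_B]$. By Fano's inequality and \eqref{eq:compare}, $(1-\varepsilon)\log M-1\le I(X;RB^n)\le\Gamma\nu$, and (B) applies.
\end{proof}

\subsection{Pulse-Position-Modulation Scheme for Entanglement-Assisted Communication}

The parties share $N$ copies of $\varphi_{A'A}$ for each slot. The sender transmits her halves in slot $m$ and $\psi^0$ everywhere else, at cost $N\tr[G\varphi_A]$. The receiver then holds $\rho^{\ot N}$ in slot $m$ and $\sigma^{\ot N}$ in every other slot, where $\rho=\varphi_{A'B}$ and $\sigma=\varphi_{A'}\ot\sigma_B$. The decoder and error analysis of Section~\ref{sec:ppm} apply to any pair of states $\rho,\sigma$. By (A), Theorem~\ref{thm:ea} is proved. \hfill$\square$

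\section{Private Communication}\label{sec:private}

A private $(n,M,\nu,\varepsilon)$ code is a classical code whose codewords $\rho^m$ also satisfy $\frac12\norm{(\cN^c)^{\ot n}(\rho^m)-\omega}_1\le\varepsilon$ for one fixed state $\omega$ on $E^n$. (Separate parameters for the decoding and privacy errors, as in~\cite{dpw}, give the same capacity.) Denote the capacity per unit cost by $\boldsymbol P(\cN)$. The channel is \emph{degradable} if $\cN^c=\mathcal D\circ\cN$ for some channel $\mathcal D$. Put
\[
 \Delta(\psi)=D(\cN(\psi)\Vert\sigma_B)-D(\cN^c(\psi)\Vert\sigma_E).
\]
For a degradable channel the first term is at least the second. So $\Delta(\psi)$ is defined exactly when the second term is finite, and it then lies in $[0,\infty]$.

\begin{thm}[{\cite[Theorem~13]{dpw}}]\label{thm:private}
If $\psi^0$ has zero cost, $\cN$ is degradable, and $\Delta(\psi)$ is defined for every pure $\psi$, then
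\begin{equation}\label{eq:private}
 \boldsymbol P(\cN)=\sup_{\psi\ \mathrm{pure}}\frac{\Delta(\psi)}{\bra\psi G\ket\psi}.
\end{equation}
\end{thm}

The direct part is contained in Proposition~\ref{prp:code} below.

\begin{proof}[Proof of the converse]
Suppose that the supremum $\Gamma$ is finite. Then both terms of $\Delta(\psi)$ are always finite, so the range of $U$ lies in $\supp\sigma_B\ot\supp\sigma_E$. Taking logarithms on these supports, define
\[
 K=U^\dagger(I_B\ot\log\sigma_E-\log\sigma_B\ot I_E)U,
\]
and form $K_n$ in the same way as $G_n$. For a state $\rho$ on $A^n$ with outputs $\rho_{B^n}$ and $\rho_{E^n}$, let $I_c(\rho)=H(\rho_{B^n})-H(\rho_{E^n})$. Expanding the relative entropies gives
\begin{equation}\label{eq:linear}
 D(\rho_{B^n}\Vert\sigma_B^{\ot n})-D(\rho_{E^n}\Vert\sigma_E^{\ot n})=\tr[K_n\rho]-I_c(\rho).
\end{equation}
Since $I_c$ vanishes on pure states, $\Delta(\psi)=\bra\psi K\ket\psi$, and therefore $K\le\Gamma G$. By degradability, the left side of \eqref{eq:linear} is non-negative. So is $2I_c(\rho)=I(R;B^n)-I(R;E^n)$, where $R$ purifies $\rho$. Thus
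\begin{equation}\label{eq:ic}
 0\le I_c(\rho)\le\Gamma\tr[G_n\rho].
\end{equation}
For a private code with average codeword $\bar\rho$, it follows that
\[
 I(X;B^n)-I(X;E^n)=I_c(\bar\rho)-\frac1M\sum_mI_c(\rho^m)\le\Gamma\nu.
\]
The state of $XE^n$ is within $\varepsilon$ of $(I_X/M)\ot\omega$, so continuity gives $I(X;E^n)\le2\varepsilon\log M+2$. With Fano's inequality we get $(1-3\varepsilon)\log M\le\Gamma\nu+3$, and (B) applies.
\end{proof}

\section{Quantum Communication}\label{sec:quantum}

A quantum $(n,M,\nu,\varepsilon)$ code consists of an encoding channel from an $M$-dimensional system $S$ to $A^n$ and a decoding channel from $B^n$ to $S$. Every encoded state must cost at most $\nu$. Every pure state of $S$ and a reference $R$ must be recovered within $\varepsilon$ in the distance $\frac12\norm{\cdot}_1$. Denote the capacity per unit cost by $\boldsymbol Q(\cN)$.

\begin{thm}[{\cite[Section~VI]{dpw}}]\label{thm:quantum}
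Under the hypotheses of Theorem~\ref{thm:private}, $\boldsymbol Q(\cN)$ also equals the right side of \eqref{eq:private}.
\end{thm}

\begin{proof}[Proof of the converse]
Again let the supremum $\Gamma$ be finite. Encode half of a maximally entangled state, and write the result as a mixture $\sum_kp_k\tau^k_{RA^n}$ of pure states. Then
\[
 (1-2\varepsilon)\log M-2\le I(R\rangle B^n)\le\sum_kp_kI_c(\tau^k_{A^n})\le\Gamma\nu.
\]
The first step uses continuity and data processing, the second convexity, and the third \eqref{eq:ic}. Now (B) applies.
\end{proof}

\subsection{Pulse-Position-Modulation Scheme for Private and Quantum Communication}

We will write down a linear map that decodes well but need not be physical. The next lemma turns it into an isometry. It plays the role of the Hayashi--Nagaoka inequality~\cite{hn}, and its proof uses an identity of the kind found in perturbation bounds for polar factors~\cite{rcli}.

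\begin{lem}\label{lem:polar}
Let $Y:\mathcal H\to\mathcal K$ be linear, with $\dim\mathcal H\le\dim\mathcal K$. There is an isometry $V:\mathcal H\to\mathcal K$ such that, for every auxiliary space $\mathcal E$ and all vectors $w\in\mathcal H\ot\mathcal E$ and $y\in\mathcal K\ot\mathcal E$,
\[
 \norm{Vw-y}\le\norm{Yw-y}+\norm{w-Y^\dagger y}.
\]
\end{lem}

\begin{proof}
Take a singular value decomposition $Y=\sum_k\lambda_k\ket{u_k}\!\bra{v_k}$ in which the $v_k$ form a basis of $\mathcal H$. Put $V=\sum_k\ket{u_k}\!\bra{v_k}$ and $P=\sum_k\lambda_k\ket{u_k}\!\bra{u_k}$. Since $PV=Y$ and $P=VY^\dagger$,
\[
 (I+P)(Vw-y)=(Yw-y)+V(w-Y^\dagger y).
\]
As $P\ge0$, multiplication by $I+P$ does not decrease norms.
\end{proof}

The following proposition completes the proofs of Theorems~\ref{thm:private} and~\ref{thm:quantum}. It does not need degradability.

\begin{prp}\label{prp:code}
Let $\psi^0$ have zero cost, and let $\psi$ be a pure state with $D(\cN^c(\psi)\Vert\sigma_E)<\infty$ and $\Delta(\psi)>0$. Then $\boldsymbol P(\cN)$ and $\boldsymbol Q(\cN)$ are both at least $\Delta(\psi)/\bra\psi G\ket\psi$.
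\end{prp}

\begin{proof}
We use Lemma~\ref{lem:trunc} with $\phi=U\psi$, $\xi=U\psi^0$, and $\sigma=\sigma_B$.

First, we may assume $\psi\perp\psi^0$. Since $\sigma=\xi_B$, we can take $e_j=b_j$ and $s_j=t_j$ in the sum \eqref{eq:mean} for $\Delta(\psi)$, so its diagonal terms vanish. Subtracting a multiple of $\psi^0$ from the vector $\psi$ changes only the coefficients $c_{jj}$. It therefore preserves that sum and the support condition, and it also preserves $\bra\psi G\ket\psi$. Renormalizing multiplies the sum and the cost by the same factor.

Fix $0<r'<r<\Delta(\psi)$ and $\eta>0$. Let $\Phi=\phi^{\ot N}$ and $\Omega=\xi^{\ot N}$; these are orthogonal unit vectors. For large $N$ the lemma gives $F$ on $B^N$ with
\begin{equation}\label{eq:create}
 \norm{F\Omega-\Phi}\le\eta,\qquad\norm{F^\dagger\Omega}^2\le2^{-Nr}.
\end{equation}
Subtracting $\bra\Omega F\ket\Omega I$ from $F$ projects both vectors in \eqref{eq:create} onto $\Omega^\perp$. So we may also assume that $F\Omega$ and $F^\dagger\Omega$ are orthogonal to $\Omega$.

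\smallskip\noindent\textit{Encoding}: Use $M=\lfloor2^{Nr'}\rfloor$ groups of $L$ slots, each slot being $N$ channel uses, so that $n=MLN$. Let $m(a)$ be the group of slot $a$. Let $\ket{\psi_a}$ have $\psi^{\ot N}$ in slot $a$ and $\psi^0$ everywhere else. These vectors are orthonormal, so
\[
 \ket m\mapsto\frac1{\sqrt L}\sum_{a:\,m(a)=m}\ket{\psi_a}
\]
is an isometry. For $a\ne b$ we have $\bra{\psi_a}G_n\ket{\psi_b}=0$, because each term of $G_n$ leaves one of the slots $a,b$ untouched. Hence every encoded state costs exactly $N\bra\psi G\ket\psi$.

\smallskip\noindent\textit{Decoding}: Let $F_b$ denote $F$ acting in slot $b$. The map
\[
 Y=\frac1{\sqrt L}\sum_b\ket{m(b)}\ot F_b^\dagger
\]
from $B^n$ to $SB^n$ is meant to remove the pulse and record its group. The receiver applies the isometry $V$ that Lemma~\ref{lem:polar} assigns to $Y$, and keeps $S$.

\smallskip\noindent\textit{Error Analysis}: Write $[u]_a$ for the vector of $B^nE^n$ with $u$ in slot $a$ and $\Omega$ in all other slots. Write $[u,u']_{a,b}$ likewise for two occupied slots. All entries $u,u'$ used below are orthogonal to $\Omega$, so \emph{vectors with different sets of occupied slots are orthogonal}.

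Let $x=\sum_mx_m\ot\ket m$ be any unit vector of $RS$, and note that $\sum_a\norm{x_{m(a)}}^2=L$. The channel output and the desired final vector are
\[
 w=\frac1{\sqrt L}\sum_ax_{m(a)}\ot[\Phi]_a,\qquad y=x\ot\Omega^{\ot ML}.
\]
The vector $Y^\dagger y$ is $w$ with $\Phi$ replaced by $F\Omega$. Hence $\norm{w-Y^\dagger y}=\norm{\Phi-F\Omega}\le\eta$.

Next, write $F^\dagger\Phi=\alpha\Omega+v$ with $v\perp\Omega$. Here $\alpha=\braket{F\Omega|\Phi}$, so $|\alpha-1|\le\eta$. Separating the terms $b=a$ from the others gives
\[
 Yw-y=(\alpha-1)y
 +\frac1L\sum_ax_{m(a)}\ot\ket{m(a)}\ot[v]_a
 +\frac1L\sum_{a\ne b}x_{m(a)}\ot\ket{m(b)}\ot[\Phi,F^\dagger\Omega]_{a,b}.
\]
The first term has norm at most $\eta$, and the second has norm $\norm v/\sqrt L$. In the third, the summands with $a<b$ are mutually orthogonal, and so are those with $a>b$. Its squared norm is therefore at most
\[
 \frac2{L^2}\sum_{a,b}\norm{x_{m(a)}}^2\,2^{-Nr}=2M\,2^{-Nr}.
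\]
Lemma~\ref{lem:polar} now yields, for every $x$,
\begin{equation}\label{eq:error}
 \norm{Vw-y}\le2\eta+\frac{\norm v}{\sqrt L}+\sqrt{2\cdot2^{-N(r-r')}}.
\end{equation}
The vector $v$ and the cost do not depend on $L$. Choosing $\eta$ small, then $N$ large, and then $L$ large makes \eqref{eq:error} at most $\varepsilon$.

The pure states $Vw$ and $y$ are then within $\varepsilon$ in the distance $\frac12\norm{\cdot}_1$, and so are their marginals. The marginal on $RS$ shows that we have a quantum code. For the input $\ket m$, measuring $S$ returns $m$ with error probability at most $\varepsilon$, and the state of $E^n$, which $V$ does not affect, is within $\varepsilon$ of $\sigma_E^{\ot n}$. So we also have a private code. Now apply (A).
\end{proof}

\section{Classical Communication without a Zero-Cost State}\label{sec:general}

The same tools give the general classical formula of~\cite{dpw}, by the usual random coding argument~\cite{hn}. Nothing above depends on this section. Let $C(\cN,\beta)$ be the ordinary capacity, in bits per channel use, of classical $(n,M,n\beta,\varepsilon)$ codes.

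\begin{thm}[{\cite[Theorem~4]{dpw}}]
If the Holevo information of $\cN$ is additive at all cost constraints, then
\[
 \boldsymbol C(\cN)=\sup_{\beta>0}\frac{C(\cN,\beta)}\beta
 =\sup_{\{p_x,\rho_x\}}\frac{I(X;B)}{\tr[G\bar\rho]},
\]
where $\bar\rho=\sum_xp_x\rho_x$ and $I(X;B)$ is evaluated on $\omega_{XB}=\sum_xp_x\ket x\!\bra x\ot\cN(\rho_x)$.
\end{thm}

\begin{proof}
Let $\Gamma$ be the last supremum. If it is finite, then $\chi(\cN,\beta)\le\Gamma\beta$, so \eqref{eq:cconv} bounds the first two expressions by $\Gamma$.

For the direct part, fix an ensemble, $c>\tr[G\bar\rho]$, and $0<r'<r<I(X;B)$. Take $T$ as in \eqref{eq:test} for $\rho=\omega_{XB}$ and $\sigma=\omega_X\ot\omega_B$. Draw $M=\lfloor2^{Nr'}\rfloor$ independent strings $\mathbf x_m$ from $p^{\ot N}$, and use the corresponding products of the $\rho_x$ as codewords. Let $T_m=\bra{\mathbf x_m}T\ket{\mathbf x_m}$, an operator on $B^N$ with $0\le T_m\le I$. Decode by applying the isometry $V$ that Lemma~\ref{lem:polar} assigns to $Y=\sum_m\ket m\ot T_m$, and measuring the first register.

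If $w$ purifies the output for message $m$ and $y=\ket m\ot w$, the error probability is at most
\[
 \norm{Vw-y}^2\le4\norm{(I-T_m)w}^2+2\sum_{k\ne m}\norm{T_kw}^2.
\]
Since $\Lambda^2\le\Lambda$ for $0\le\Lambda\le I$, independence and \eqref{eq:test} bound its expectation by $16\eta^2+2\eta^{-2}2^{-N(r-r')}$. Replace every codeword that costs more than $Nc$ by $\bar\rho^{\ot N}$, keeping the decoder. By the law of large numbers, this adds $o(1)$ to the expected error. Thus $(N,M,Nc,\varepsilon)$ codes exist for every $\varepsilon$ and all large $N$. Both $\boldsymbol C(\cN)$ and $C(\cN,c)/c$ are therefore at least $I(X;B)/c$. Let $c$ decrease to $\tr[G\bar\rho]$.
\end{proof}

\section{Discussion}\label{sec:discussion}

In the private and quantum schemes of~\cite{dpw}, the receiver decodes the position of the pulse within its group. The group size $L$ must then be small enough for the receiver and large enough to confuse the environment, and each requirement needs its own asymptotic theorem. Our receiver never learns that position. So $L$ only has to be large, which costs nothing, and the difference $\Delta(\psi)$ enters once, as the mean \eqref{eq:mean} of one random variable.

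The hypothesis that $\Delta$ be defined cannot simply be dropped from Theorems~\ref{thm:private} and~\ref{thm:quantum}. Take $A=\mathbb C\psi^0\oplus\mathbb C^d$ with $d\ge2$, let $G$ project onto $\mathbb C^d$, and let
\[
 \cN(\rho)=G\rho G+(I-G)\rho(I-G).
\]
The environment learns only the value of $G$, so $\cN$ is degradable. Every pure state $\psi\ne\psi^0$ gives $\Delta(\psi)=\infty-\infty$. One unit of cost sends a $d$-level system perfectly and privately. Conversely, $I_c(\rho)$ is the average entropy that remains after $G$ is measured on every input. Hence \eqref{eq:ic} holds with $\Gamma=\log d$, and our converses give $\boldsymbol P(\cN)=\boldsymbol Q(\cN)=\log d$. Reading $\infty-\infty$ as either $0$ or $\infty$ in \eqref{eq:private} would give the wrong value.

We have not reproved the other results of~\cite{dpw}: the general formulas for the entanglement-assisted, private, and quantum tasks that make no reference to a zero-cost state, the Gaussian computations, and the blocklength-constrained capacity. We have also made no attempt to keep the blocklength small. It would be interesting to know how small $L$ can be for the decoder used here.

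\end{document}
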